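# Two combined flows for the Precedence Constrained Asymmetric Traveling Salesman Problem cannot be replaced by cuts in networks of polynomial size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gouveia, Pesneau, Ruthmair and Santos obtained inequalities for the Precedence Constrained Asymmetric Traveling Salesman Problem (PCATSP) by coupling two network flows and projecting them onto the arc and precedence variables. They conjectured that their basic flow model is equivalent to the simple cut and GDDL inequalities. We disprove this with instances that satisfy the triangle inequality and on which the two linear programming bounds differ by a factor linear in the number $n$ of nodes.

Our main result shows that adding other cuts does not repair the conjecture, even with only two precedence constraints. Consider a valid system in the arc and precedence variables whose bound is never below that of the flow model. If it consists of cut inequalities in fixed auxiliary networks with arbitrary affine capacities, these networks have $2^{n^{\Omega(1)}}$ nodes in total. A bound of the same form holds if submodular and shortest path families are also allowed. Whatever the form of the system, integer coefficients of the arc variables must reach $2^{\Omega(n)}$. These lower bounds concern exact dominance and use no complexity assumption.

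**Keywords:** traveling salesman, precedence constraints, multicommodity flows, projection, valid inequalities, monotone circuits

## 1 Introduction

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$, with arc costs $c$. Let $B$ be a set of ordered pairs of nodes of $V\setminus\{1\}$, and write $i\prec j$ for $(i,j)\in B$. A tour starting at node 1 is feasible if it visits $i$ before $j$ whenever $i\prec j$. The PCATSP asks for a cheapest feasible tour (Balas et al., 1995).

We use arc variables $x_{ij}$ and the precedence variables $v_i^j$ of Gouveia and Pires (1999), where $v_i^j=1$ if $i$ is visited before $j$. We write $x(S',S)$ for the sum of $x$ over the arcs from $S'$ to $S$. Every model in this paper contains

$$x(\{i\},V\setminus\{i\})=x(V\setminus\{i\},\{i\})=1\quad\forall i\in V,\qquad x\ge 0. \tag{1}$$

Feasible tours also satisfy $v_i^j=1$ for $(i,j)\in B$ and, for distinct $i,j,k\ne1$,

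$$v_i^j+v_j^i=1,\qquad x_{ij}\le v_i^j,\qquad v_k^j+v_j^i+x_{ij}\le v_k^i+1. \tag{2}$$

Gouveia and Pesneau (2006) strengthened this base model with two sets of cuts. For $(p,q,r)$ equal to $(1,i,k)$, $(i,k,1)$ or $(k,1,i)$, the simple cut inequalities are

$$x(S',S)\ge v_i^k,\quad\forall\text{ partitions }(S',S)\text{ of }V\setminus\{r\},\ p\in S',\ q\in S. \tag{3}$$

The generalized disaggregated Desrochers and Laporte (GDDL) inequalities are

$$x(S',S)\ge v_i^k+v_k^j,\quad\forall\text{ partitions }(S',S)\text{ of }V,\ 1,k\in S',\ i,j\in S. \tag{4}$$

We call the resulting linear programming (LP) relaxation the *cut model*.

Gouveia et al. (2018) explained (4) by combining two flows. The flow $f^{i,k}$ sends $v_i^k$ units from 1 to $i$ and avoids $k$. The flow $g^{k,j}$ sends $v_k^j$ units from $k$ to $j$ and avoids 1. Their *$(f,g)$-disjoint path model* links these flows by

$$f^{i,k}_{pq}+g^{k,j}_{pq}\le x_{pq},\quad\forall(p,q)\in A. \tag{5}$$

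This model is too large to use directly. They therefore projected it, and several related models, to obtain inequalities that can be separated by maximum flow computations. They conjectured that the $(f,g)$-disjoint path model is equivalent to (4) and the first two types of (3). Our first result disproves this.

**Theorem 1.** *For every $m\ge2$ there is a feasible instance with $n=24(m+1)$ nodes, and with costs in $\{0,1\}$ satisfying the triangle inequality, on which the LP bound of the cut model is at most $2$ and that of the $(f,g)$-disjoint path model is at least $m$.*

The conjecture is a case of a broader question. Cuts that are separated by maximum flows can be turned into compact flow formulations (Wong, 1980; Martin, 1991). Can a combined flow formulation be turned back into such cuts without weakening the bound, perhaps by using more families or larger auxiliary graphs?

To make this precise, let $P$ be the convex hull of the vectors $(x,v)$ of the feasible tours. We consider three types of families of inequalities valid for $P$. All affine functions below are functions of $(x,v)$ with arbitrary real coefficients.

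- A *cut family* is given by a fixed network with a source, a sink, an affine demand, and affine capacities that are nonnegative on $P$. It requires the capacity of each source–sink cut to be at least the demand. Its size is the number of nodes.
- A *submodular family* has one affine inequality $a_S(x,v)\ge0$ for each subset $S$ of a set $E$, where $S\mapsto a_S(x,v)$ is submodular at each point of $P$. Its size is $|E|+2$. Cut families are a special case, and so are single inequalities ($E=\emptyset$).
- A *path family* is given by a fixed acyclic network with distinct source and sink and affine arc lengths. It requires each source–sink path to have nonnegative length. Its size is the number of nodes and arcs.

A *separable system* is a union of such families, and its size is the sum of their sizes. All the models tested by Gouveia et al. (2018), with or without node elimination, are separable systems of polynomial size. The definition also allows layered graphs and networks unrelated to $G$.

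We compare these systems with a small part of the flow model. For $B=\{(2,3),(3,4)\}$, let

$$F=\{x\text{ satisfying (1)}:\ f+g\le x\text{ for some unit flows }f\text{ from 1 to 2 and }g\text{ from 3 to 4}\}.$$

This *two flow model* has $O(n^2)$ variables and constraints, and it is implied by the $(f,g)$-disjoint path model. A system *dominates* it if the LP bound of the system together with (1) is at least $\min\{cx:x\in F\}$ for all nonnegative costs satisfying the triangle inequality.

**Theorem 2.** *There is a constant $\delta>0$ such that the following holds for all sufficiently large $n$ and $B=\{(2,3),(3,4)\}$. Let a system of linear inequalities in $(x,v)$ be valid for $P$ and dominate the two flow model.*

*a) If the system is separable, its size is at least $2^{n^\delta}$.*

*b) If the coefficients of the $x$ variables are integers of absolute value at most $M$, then $M\ge2^{\delta n}$. Here the number of inequalities and the coefficients of the $v$ variables are unrestricted.*

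Thus two coupled flows cannot be replaced by polynomially many separate flows in networks of polynomial size. The theorem allows inequalities that are valid for tours but stronger than the flow model, so it covers more than exact projection.

Several earlier results are related. Cuts characterize undirected two-commodity flows (Hu, 1963), but not directed ones; see Hirai and Koichi (2011), who also treat Eulerian networks, and Debgupta et al. (2026). Itai (1978) showed that directed two-commodity flows can simulate linear programs, and Ding et al. (2022) made this reduction nearly linear. We use Itai's idea of letting two commodities share saturated arcs. Our construction must, in addition, produce averages of Hamiltonian tours whose precedence variables reveal nothing about the simulated solution. Other universality theorems are due to Billera and Sarangarajan (1996) and De Loera and Onn (2006).

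Fiorini and Pashkovich (2015) proved lower bounds for projections of uncapacitated flow polytopes, a different class of formulations from ours, where the variables set the capacities. Hrubeš (2012), Göös et al. (2018) and Oliveira and Pudlák (2019) related LP formulations to monotone computation. We connect *tight cuts* with monotone circuit *depth* and then apply a theorem of Raz and McKenzie (1999). We know of no earlier superpolynomial separation between compact formulations and cut systems with arbitrary affine capacities.

Section 2 proves Theorem 1. Section 3 embeds an arbitrary linear system in the two flow model, and Section 4 uses this embedding to prove Theorem 2.

## 2 Comparing the cut model with the disjoint path model

The instances rely on an interaction between (5) and the assignment constraints.

**Remark 1.** *If $i\prec k\prec j$, then $g^{k,j}$ saturates all arcs entering $j$. Hence $f^{i,k}$ avoids both $k$ and $j$. Also, if $p\prec q$, then $f^{p,q}$ saturates all arcs entering $p$ while avoiding $q$, so $x_{qp}=0$.*

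For $t=0,\dots,m$, let group $t$ consist of three nodes $i_t,k_t,j_t$ and a set $H_t$ of 21 nodes. Put $i_0=1$ and $S_t=H_t\cup\{i_t\}$. For $t\ge1$, require $i_t\prec k_t\prec j_t$, and require every node of $S_t$ to precede every node of a group with larger index.

Give level $2t$ to the nodes of $S_t$, and level $2t+1$ to $k_t$ and $j_t$. An arc costs 1 if it goes to a higher level and 0 otherwise. These costs satisfy the triangle inequality.

*Proof of Theorem 1.* For $t\ge1$, the flow $f^{i_t,k_t}$ brings one unit into $S_t$. By Remark 1, it cannot enter from $k_t$, from $j_t$, or from a group with larger index. It therefore enters on arcs of cost 1. These arc sets are disjoint for different $t$, so the bound of the flow model is at least $m$.

We now construct a solution of the cut model. Read indices modulo $m+1$. For $h\in H_t$, put $x=1/21$ on

$$(h,i_t),\ (i_t,h),\ (k_t,h),\ (j_t,h),\ (h,k_{t-1}),\ (h,j_{t-1}).$$

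Put $x=3/70$ on the arcs inside each $H_t$, and $x=0$ elsewhere. Then (1) holds and $cx=2$.

To define $v$, choose one of the following six patterns uniformly at random:

$$H_ti_tk_tj_t,\quad i_tH_tk_tj_t,\quad i_tk_tH_tj_t,\quad i_tk_tj_tH_t,\quad H_tk_{t-1}j_{t-1}i_t,\quad k_{t-1}H_tj_{t-1}i_t.$$

Concatenate it cyclically for $t=0,\dots,m$, and order each $H_t$ uniformly at random. Read from node 1, this is a feasible tour. Let $v$ be its expected precedence vector.

Let $J$ be a set of four nodes containing 1, and let $p,q\in J$ with $x_{pq}>0$. In at least one pattern, $q$ is the next node of $J$ after $p$ with probability at least $1/3$. The overall probability of this event is thus at least $1/18\ge x_{pq}$.

Consider the inequalities in (2), those in (3) with a side of size one, and those in (4) with a side of size two. By (1), each is an upper bound, affine in $v$, on a sum of arc variables within such a set $J$. Each is valid for tours on $J$. Shortcutting the random tour to $J$ and taking expectations proves all of them.

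For the other inequalities we claim that

$$x(V\setminus S,S)\ge2\quad\text{whenever }3\le|S|\le n-3. \tag{6}$$

Give the edge $pq$ weight $x_{pq}+x_{qp}$. We must show that the undirected cut of $S$ has weight at least 4. Let $a_t=|S\cap H_t|/21$ and $\mu_t=\min\{|S\cap H_t|,|H_t\setminus S|\}$. The edges inside $H_t$ contribute $3\mu_t(21-\mu_t)/35$. This exceeds 4 if $\mu_t\ge3$, so assume that every $\mu_t\le2$. The contribution is then at least $\mu_t$.

- Suppose that all the $H_t$ have their majority on the same side, say outside $S$. Each node of $S$ has total weight 2, of which at most $8/21$ goes to other nodes of $S$. The cut has weight at least $3(2-8/21)>4$.
- Suppose that $H_t$ and $H_{t'}$ have their majorities on different sides. For each $u$, the edges at $k_u$ and $j_u$ contribute at least $2|a_u-a_{u+1}|$. Summing around the cycle, the cut has weight at least $4\bigl(1-(\mu_t+\mu_{t'})/21\bigr)+\mu_t+\mu_{t'}\ge4$.

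This proves (6), and hence the remaining inequalities (4). In the remaining inequalities (3), both sides have at least two nodes. If $|S|\ge3$, removing $r$ lowers the value in (6) by at most 1. If $|S|=2$, the value is at least $2-4/21$. So $(x,v)$ is feasible for the cut model. $\square$

The order of this ratio is best possible. The cut model implies the subtour elimination constraints, so under the triangle inequality its bound is at least $\max c_{pq}$, whereas a tour costs at most $n\max c_{pq}$.

Our solution violates the 2-path cuts of Gouveia and Pesneau (2006). One might therefore hope to repair the conjecture by adding a few more families. The next two sections exclude this.

## 3 Recreating a linear system with two flows

From now on $B=\{(2,3),(3,4)\}$, and we call $1,2,3,4$ the terminals. We prove the following result.

**Theorem 3.** *Let $C$ be an integer $r\times m$ matrix with no zero row or column. Let $N=\sum_{a,b}|C_{ab}|$ and $n\ge44N$. There are a vector $v^0$ and an injective affine map $z\mapsto x(z)$ on $\mathbb R^r$ such that, for all $z$ in a neighborhood of $0$, the vector $x(z)$ satisfies (1) and the following are equivalent:*

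1. *the system $Cy\ge z$ has a real solution $y$;*
2. *$(x(z),v^0)\in P$;*
3. *$x(z)\in F$.*

*The linear part of the map is a positive multiple of an integer matrix in which the absolute values in each column sum to $400$.*

We first build a network whose two flows simulate $Cy\ge z$. We then complete these flows to tours, and finally adjust the tours so that their average precedence vector is constant.

### 3.1 From a linear system and an equivalent network ...

Put $\varepsilon=1/(8N)$ and assume that every $|z_a|\le1/2$. Column $b$ has two *literals*, $(b,+)$ and $(b,-)$, which will represent $1/2+y_b$ and $1/2-y_b$.

For each nonzero $C_{ab}$, create $|C_{ab}|$ *gates*. They belong to row $a$ and to the literal of $b$ with the sign of $C_{ab}$. Number the gates $1,\dots,N$. Gate $\gamma$ has four vertices $T_\gamma,L_\gamma,R_\gamma,U_\gamma$. We add two vertices $R_0$ and $R_{N+1}$, and the following *tests*, each with an input count $d$ and a threshold $\theta$:

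- a vertex $W_a$ for each row, with $d=\sum_b|C_{ab}|$ and $\theta=d/2+z_a$;
- a vertex $W'_b$ for each column, with $d=2$ and $\theta=1$.

All these vertices are called *inner*. If a literal of column $b$ has gates $\gamma_1<\dots<\gamma_p$, its *chain* consists of the arcs

$$(R_0,T_{\gamma_1}),\ (L_{\gamma_1},T_{\gamma_2}),\ \dots,\ (L_{\gamma_p},W'_b).$$

If it has no gate, its chain is the arc $(R_0,W'_b)$. The first two columns of Table 1 list these and further arcs with their capacities. The other two columns are used in Proposition 2.

| Arcs | Capacity | $f$ | $g$ |
|---|---|---|---|
| $(1,R_0)$ | $1-N\varepsilon$ | $1-N\varepsilon$ | $0$ |
| $(3,R_0)$ | $1$ | $0$ | $1$ |
| $(1,L_\gamma)$ | $\varepsilon$ | $\varepsilon$ | $0$ |
| chain arcs | $\varepsilon$ | $\varepsilon\ell$ | $\varepsilon(1-\ell)$ |
| $(T_\gamma,L_\gamma)$ | $2$ | $0$ | $\varepsilon(1-\ell)$ |
| $(L_\gamma,U_\gamma)$ | $2$ | $\varepsilon(1-\ell)$ | $0$ |
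| $(T_\gamma,R_\gamma)$ | $\varepsilon$ | $\varepsilon\ell$ | $0$ |
| $(R_\gamma,U_\gamma)$ | $\varepsilon$ | $0$ | $\varepsilon\ell$ |
| $(U_\gamma,W_a)$, gate $\gamma$ in row $a$ | $\varepsilon$ | $\varepsilon(1-\ell)$ | $\varepsilon\ell$ |
| $(W,4)$, $W$ a test | $\varepsilon\theta_W$ | $0$ | $\varepsilon\theta_W$ |
| $(W,R_{N+1})$, $W$ a test | $\varepsilon(d_W-\theta_W)$ | $*$ | $*$ |
| $(R_\gamma,R_{\gamma+1})$, $0\le\gamma\le N$ | $2-(N+2m)\varepsilon$ | $*$ | $*$ |
| $(R_{N+1},2)$ | $1$ | $1$ | $0$ |
| $(R_{N+1},4)$ | $1-\varepsilon\sum_W\theta_W$ | $0$ | $1-\varepsilon\sum_W\theta_W$ |

Table 1: Capacities and flows. Here $\ell$ is the value of the literal to which the gate or chain belongs. Entries $*$ are determined by flow conservation.

Arrange the vertices in *blocks*, in the order

$$\{1,3\},\quad\{R_0\},\quad\text{gate }1,\ \dots,\ \text{gate }N,\quad\text{the tests one at a time},\quad\{R_{N+1}\},\quad\{2,4\}.$$

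Every arc of Table 1 that is not inside a gate goes to a later block, and we call it *forward*.

We also add *backward* arcs. The arcs $(2,R_{N+1})$, $(4,R_{N+1})$, $(R_0,1)$ and $(R_0,3)$ have capacity 1. For each two consecutive blocks of inner vertices, one arc of capacity 2 goes from the later block to the earlier one. Such an arc enters a gate at $T_\gamma$ and leaves a gate from $U_\gamma$.

Let $u(z)$ be the vector of all capacities. Adding the entries at each vertex shows that $u(z)$ is a nonnegative circulation. It carries one unit through each terminal and at most four units through each inner vertex.

**Proposition 1.** *If there are unit flows $f$ from 1 to 2 and $g$ from 3 to 4 with $f+g\le u(z)$, then $Cy\ge z$ has a solution.*

*Proof.* Each nonempty proper initial sequence of blocks has entering capacity 2, and hence leaving capacity 2. Both flows have net value 1 across this cut. It follows that all forward arcs are saturated and that no backward arc is used.

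In particular, $g$ does not leave node 1 and $f$ does not enter node 4. So $f=\varepsilon$ on each arc $(1,L_\gamma)$, and each test $W$ receives at least $\varepsilon\theta_W$ units of $g$.

Consider a gate $\gamma$, and let $\beta$ be the value of $g$ on the chain arc leaving $L_\gamma$. The flow $g$ can reach $L_\gamma$ only through the chain arc entering $T_\gamma$. Thus $g$ is nonincreasing along each chain.

At least $\varepsilon$ units of $f$ enter $L_\gamma$, and exactly $\varepsilon-\beta$ of them leave on the chain arc. At least $\beta$ units of $f$ therefore go to $U_\gamma$ and leave on its forward arc. That arc carries at most $\varepsilon-\beta$ units of $g$.

Write the value of $g$ on the last chain arc of $(b,\pm)$ as $\varepsilon(1-\ell_{b,\pm})$. Each gate of this literal then sends at most $\varepsilon\ell_{b,\pm}$ units of $g$ to its row test. The test $W'_b$ gives $\ell_{b,+}+\ell_{b,-}\le1$. Put $y_b=\ell_{b,+}-1/2$, so that $\ell_{b,-}\le1/2-y_b$. The test $W_a$ now gives

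$$\tfrac12\sum_b|C_{ab}|+z_a\le\tfrac12\sum_b|C_{ab}|+(Cy)_a.\qquad\square$$

For the converse we need closed walks. The *trunk* is the path $R_0,R_1,\dots,R_{N+1}$. A *return route* goes from $R_{N+1}$ to $R_0$ on the backward arcs, crossing each gate through either $L_\gamma$ or $R_\gamma$. The *left return route* always uses $L_\gamma$.

A closed walk is *admissible* if:

- it consists of four paths, from 1 to 2, from 2 to 3, from 3 to 4 and from 4 to 1, whose intermediate vertices are inner;
- its fourth path follows the left return route;
- it visits every inner vertex.

**Proposition 2.** *If $Cy\ge z$ and every $|y_b|\le1/2$, then $u(z)$ is the expected arc multiplicity vector of a random admissible walk. For $y=0$ and $z=0$, the distribution can be chosen so that each of the following events has positive probability:*

*a) the first and third paths follow the trunk, and the second follows any prescribed return route;*

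*b) any prescribed one of the first three paths visits any prescribed inner vertex.*

*Proof.* Give the literal $(b,\pm)$ the value $\ell=1/2\pm y_b$, and take $f$ and $g$ from Table 1. Each column test receives $\varepsilon$ units of $g$. Each row test receives at least $\varepsilon\theta_W$ units because $Cy\ge z$. So the values on the arcs $(W,R_{N+1})$ are nonnegative.

Each flow has value at least $1-(N+2m)\varepsilon\ge5/8$ on the trunk and on the two arcs that join the trunk to its terminals. Together, the flows saturate all forward arcs.

The arcs of Table 1 form an acyclic graph. We can thus decompose each flow into a distribution of paths in which the trunk has probability at least $5/8$. Use these distributions for the first and third paths, and couple them so that at least one of the two always follows the trunk. Both do so with probability at least $1/4$.

The fourth path follows the left return route. The second follows a return route that uses $R_\gamma$ with probability $\varepsilon(1-\ell)$, independently of all other choices. These two paths saturate the backward arcs and exactly fill the remaining capacity inside the gates.

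The trunk and the left return route cover all inner vertices, so the walk is admissible. For $y=0$ and $z=0$, every return route has positive probability, and both $f$ and $g$ pass through every inner vertex. This proves a) and b). $\square$

### 3.2 ... to points in the space of the $x$ and $v$ variables

Replace each inner vertex $X$ by a *cluster* of five nodes, also denoted by $X$, as in clique lifting (Balas and Fischetti, 1993). The terminals remain single nodes. This uses $5(4N+r+m+2)+4\le44N$ nodes. Put all remaining nodes in the cluster $R_0$.

Let $u_X(z)$ be the capacity entering $X$, and give absent arcs capacity zero. Define

$$x_{pq}(z)=\begin{cases}\dfrac{u_{XY}(z)}{|X||Y|},&p\in X,\ q\in Y,\ X\ne Y,\\[3mm]\dfrac{|X|-u_X(z)}{|X|(|X|-1)},&p,q\in X.\end{cases} \tag{7}$$

This vector satisfies (1).

A *filling* $\nu$ of an admissible walk $\omega$ assigns a positive integer to each visit of an inner vertex, so that the integers for $X$ sum to $|X|$. Fillings exist because each vertex is visited between one and four times. Order each cluster uniformly at random, and replace each visit by the next $\nu$ nodes of its cluster. The result is a feasible tour.

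Its expected arc vector is given by (7), with the multiplicities of $\omega$ in place of $u(z)$. This vector does not depend on $\nu$. Its expected precedence vector does, and we denote it by $v(\omega,\nu)$.

Let $\Omega_0$ be the support of the distribution in Proposition 2 for $y=0$ and $z=0$. Let $\mathcal D$ be the linear span of the differences $v(\omega,\nu)-v(\omega,\nu')$ with $\omega\in\Omega_0$. The next proposition shows that changing the fillings of these walks is enough to cancel any small change in $v$.

**Proposition 3.** *For all admissible walks $\omega,\omega'$ and all their fillings $\nu,\nu'$, we have $v(\omega,\nu)-v(\omega',\nu')\in\mathcal D$.*

*Proof.* These vectors equal $1/2$ within a cluster and are fixed between terminals. Every other coordinate depends only on the two clusters involved, and we write it as $v_X^Y$. For distinct inner vertices,

$$|X||Y|\,v_X^Y=\sum\nu_\alpha\nu_\beta,$$

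where the sum is over the visits $\alpha$ of $X$ and the later visits $\beta$ of $Y$.

By Proposition 2a), $\Omega_0$ contains the walk that follows the trunk and the left return route twice. In this walk any two inner vertices $X,Y$ have alternating visits, say $\alpha<\beta<\alpha'<\beta'$. Clusters have at least five nodes, so there is a filling with $\nu_\alpha,\nu_\beta\ge2$.

Consider two moves: shifting one unit from $\alpha$ to $\alpha'$, and shifting one unit from $\beta$ to $\beta'$. Add the vectors obtained with both moves and with neither, and subtract the two vectors obtained with one move. The result is $1/(|X||Y|)$ in $v_X^Y$, its negative in $v_Y^X$, and zero elsewhere. Thus $\mathcal D$ allows each pair of inner vertices to be changed separately.

It remains to consider $v_X^2,v_X^3,v_X^4$. These are the fractions of $X$ placed on the first one, two and three paths. Up to the changes already obtained, shifting one unit between two visits of $X$ alters only these three coordinates.

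If $X$ is not one of $R_1,\dots,R_N$, the fourth path always visits it. By Proposition 2b), a unit can be shifted between the fourth path and each other path in some walk of $\Omega_0$. These shifts span all changes of the three coordinates.

If $X$ is one of $R_1,\dots,R_N$, then $v_X^4=1$ for every admissible walk. By Proposition 2a), some walk of $\Omega_0$ visits $X$ on each of the first three paths. Its shifts span all changes of the other two coordinates. $\square$

*Proof of Theorem 3.* Statement 2 implies statement 3, because a feasible tour contains arc-disjoint paths from 1 to 2 and from 3 to 4. Statement 3 implies statement 1 by contracting the clusters and applying Proposition 1.

For the remaining implication, draw the walk of Proposition 2 for $y=0$ and $z=0$, and then a uniformly random filling. This defines a point $(x(0),v^0)\in P$. Small changes in the probabilities of the fillings show that

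$$(x(0),v^0+\Delta)\in P\quad\text{for all sufficiently small }\Delta\in\mathcal D. \tag{8}$$

Let $\Theta$ be the polytope of all $z\in[-1/2,1/2]^r$ such that $Cy\ge z$ for some $y\in[-1/2,1/2]^m$. For $z\in\Theta$, Propositions 2 and 3 give a point $(x(z),v(z))\in P$ with $v(z)-v^0\in\mathcal D$. These differences are bounded. By (8), there is an $\eta\in(0,1)$, independent of $z$, such that

$$\Bigl(x(0),\ v^0-\tfrac{\eta}{1-\eta}\bigl(v(z)-v^0\bigr)\Bigr)\in P.$$

Combining this point and $(x(z),v(z))$ with weights $1-\eta$ and $\eta$ gives $(x(\eta z),v^0)\in P$. The polytope $\eta\Theta$ contains $0$ and generates the cone defined by statement 1. It therefore contains all points of that cone near $0$, which proves the equivalence.

Finally, apply the linear part of (7) to $100/\varepsilon$ times the $a$-th unit vector. The result is $20$ on the 5 arcs from $W_a$ to 4, $-4$ on the 25 arcs from $W_a$ to $R_{N+1}$, $-20$ on the 5 arcs from $R_{N+1}$ to 4, and $5$ on the 20 arcs inside $R_{N+1}$. It is zero elsewhere. The map is thus injective, and the absolute values sum to 400. $\square$

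**Corollary 1.** *For every nonempty rational polytope and all sufficiently large $n$, some affine section of the projection of the $(f,g)$-disjoint path model onto $(x,v)$ is affinely isomorphic to that polytope.*

*Proof.* Write the polytope as $\Pi=\{p:C'p\ge b\}$, where $C'$ is an integer matrix without zero rows. Apply Theorem 3 to the system $y\ge p$, $-y\ge-p$, $C'y\ge\lambda b$. For a small fixed $\lambda>0$, the section parametrized by $p$ agrees with $\lambda\Pi$ on an open set containing $\lambda\Pi$. Since the section is convex, it equals $\lambda\Pi$. $\square$

## 4 Lower bounds for systems of projected inequalities

We first pass from LP bounds to feasible sets.

**Remark 2.** *Suppose that a valid system dominates the two flow model. In the setting of Theorem 3, for $z$ near $0$, the point $(x(z),v^0)$ satisfies the system if and only if $Cy\ge z$ has a solution.*

Indeed, adding a large constant to all arc costs makes them nonnegative and enforces the triangle inequality. By (1), it changes both bounds by the same amount. Dominance therefore holds for all cost vectors, so every solution of the system and (1) has $x\in F$. The system also holds on $P$, and the remark follows from Theorem 3.

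*Proof of Theorem 2b).* Let $m=\lfloor n/132\rfloor$ and consider

$$y_1\ge z_1,\qquad -y_m\ge z_2,\qquad y_{b+1}-2y_b\ge0\quad(b=1,\dots,m-1).$$

Here $N=3m-1$, and a solution exists exactly when $2^{m-1}z_1+z_2\le0$.

Substitute $(x(z),v^0)$ in the given inequalities. After a common scaling, the coefficients of $z_1$ and $z_2$ are integers of absolute value at most $400M$. There are finitely many such pairs, so the inequalities define a polyhedron with normals among them. By Remark 2, this polyhedron agrees with the above half-plane near $0$. One of the pairs is thus a nonzero multiple of $(2^{m-1},1)$, which gives $400M\ge2^{m-1}$. $\square$

This argument says nothing about a), since an auxiliary network may have large coefficients. For a) we study which inequalities can be tight together.

### 4.1 From tight inequalities and paths in graphs ...

A *monotone circuit* is a Boolean circuit of AND and OR gates with two inputs each. Reachability in a graph with $s$ nodes, as a function of the arcs present, has a monotone circuit of depth $O(\log^2s)$. It is obtained by repeatedly squaring the adjacency matrix.

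**Proposition 4.** *Consider a separable system of size $s\ge2$ and points $\pi_0,\pi_1,\dots,\pi_\kappa,\pi_*\in P$. For $Z\subseteq\{1,\dots,\kappa\}$, let $\Phi(Z)=1$ if every inequality that is tight at $\pi_0$ and at all $\pi_l$, $l\in Z$, is also tight at $\pi_*$. Let $\Phi(Z)=0$ otherwise. Then $\Phi$ has a monotone circuit of depth $O(\log^2s+\log\kappa)$.*

*Proof.* The function $\Phi$ is the AND of the corresponding functions for at most $s$ families. It suffices to treat one family.

Consider a submodular family on $E$ and a point $\pi\in P$. The function $S\mapsto a_S(\pi)$ is nonnegative and submodular, so its tight sets are closed under union and intersection. We represent them by a graph, following Birkhoff (1937) and, for minimum cuts, Picard and Queyranne (1980).

Add two elements $\sigma,\tau$ to $E$ and write $S^+=S\cup\{\sigma\}$. Let $G(\pi)$ consist of all ordered pairs on $E\cup\{\sigma,\tau\}$ that leave no set $S^+$ with $S$ tight at $\pi$. We claim that $S$ is tight at $\pi$ exactly when no arc of $G(\pi)$ leaves $S^+$.

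One direction is the definition. For the other, for each $e\in S^+$ and $e'\notin S^+$ there is a tight set $S_{ee'}$ such that $(e,e')$ leaves $S_{ee'}^+$. Then $S=\bigcup_e\bigcap_{e'}S_{ee'}$ is tight.

Let $G_Z$ be the union of the graphs $G(\pi_l)$, $l\in Z\cup\{0\}$. The function has value 0 exactly when some set $S^+$ is left by an arc of $G(\pi_*)$ and by no arc of $G_Z$. Hence it has value 1 exactly when, for every arc $(e,e')$ of $G(\pi_*)$, the graph $G_Z$ has a path from $\{\sigma,e\}$ to $\{\tau,e'\}$. Each arc of $G_Z$ is present according to a constant or an OR of inputs. This gives the stated depth.

Now consider a path family. Let $H(\pi)$ be the set of arcs on source–sink paths of length zero at $\pi$. These paths, if they exist, are shortest paths. So a source–sink path is tight exactly when all its arcs are in $H(\pi)$.

The function has value 0 exactly when some arc outside $H(\pi_*)$ lies on a source–sink path of $\bigcap_{l\in Z\cup\{0\}}H(\pi_l)$. This condition has a monotone circuit of the stated depth in the negated inputs. De Morgan's laws give the required circuit. $\square$

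### 4.2 ... to the size of separable systems

We use the following theorem of Raz and McKenzie (1999). There are constants $\alpha>0$ and $\beta\ge1$ such that, for every sufficiently large $\kappa$, some Boolean function of $\kappa$ variables has a monotone circuit with at most $\kappa^\beta$ gates, while every monotone circuit for it has depth at least $\kappa^\alpha$.

*Proof of Theorem 2a).* Take such a function and circuit with $\kappa=\lfloor n^{1/(2\beta)}\rfloor$. Give each input and gate $h$ a unit vector $e_h$, and let $o$ be the output gate. Let $K$ be the cone generated by:

- all the vectors $e_h$;
- $e_p+e_q-e_h$, for each gate $h=p\wedge q$;
- $e_p-e_h$ and $e_q-e_h$, for each gate $h=p\vee q$.

If $\Gamma$ has these vectors as its columns, then $w\in K$ exactly when the system $-\Gamma y\ge-w$, $y\ge0$ has a solution. This system has $N=O(\sqrt n)$, so Theorem 3 applies for large $n$.

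Put $\pi(w)=(x(-w,0),v^0)$. For small $\lambda>0$, the points

$$\pi_0=\pi(0),\qquad\pi_l=\pi(\lambda e_l)\quad(l=1,\dots,\kappa),\qquad\pi_*=\pi(\lambda e_o)$$

belong to $P$.

Each inequality of the separable system that is tight at $\pi_0$ becomes a homogeneous inequality $\varphi(w)\ge0$. The system is finite, so the other inequalities hold near $w=0$. By Remark 2, the forms $\varphi$ describe $K$ near $0$, and hence describe $K$ exactly. We show that the function $\Phi$ of Proposition 4 is the function computed by the circuit. Let $Z$ be the set of true inputs.

Suppose that the circuit accepts $Z$, and let $\varphi$ vanish at $e_l$ for all $l\in Z$. At an AND gate we have $0\le\varphi(e_h)\le\varphi(e_p)+\varphi(e_q)$. At an OR gate we have $0\le\varphi(e_h)\le\min\{\varphi(e_p),\varphi(e_q)\}$. By induction, $\varphi$ vanishes at every true gate, including $o$. Thus $\Phi(Z)=1$.

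Suppose that the circuit rejects $Z$. The sum of the coordinates of the false inputs and gates is nonnegative on every generator of $K$. Therefore

$$\sum_{l\in Z}e_l-\mu e_o\notin K\quad\text{for every }\mu>0.$$

There are finitely many forms $\varphi$, so one of them is negative at this vector for arbitrarily small $\mu$. Since it is nonnegative on all unit vectors, it vanishes at $e_l$ for all $l\in Z$ and is positive at $e_o$. Thus $\Phi(Z)=0$.

If the system has size $s$, Proposition 4 now gives $\kappa^\alpha=O(\log^2s+\log\kappa)$. It follows that $\log s=\Omega(n^{\alpha/(4\beta)})$. $\square$

**Corollary 2.** *For $B=\emptyset$, every separable system that, together with (1), describes the projection of the $(f,g)$-disjoint path model onto $(x,v)$ has size $2^{n^{\Omega(1)}}$.*

*Proof.* Add the equations $v_2^3=v_3^4=1$ and apply Theorem 2a). $\square$

## 5 Conclusion

The disjoint path model can be stronger than the simple cut and GDDL inequalities by a factor of order $n$ under the triangle inequality. More generally, no separable system of polynomial size in the arc and precedence variables matches it on all such instances, even with two precedence constraints. The reason is that the tightness of cuts propagates along paths in a graph, whereas two coupled flows can propagate tightness through an arbitrary monotone circuit.

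Theorem 2 does not say how much a small system must lose, and the linear factor in Theorem 1 is proved only against the cut model. It remains open whether every separable system of polynomial size loses a constant factor under the triangle inequality. Our bounds also do not restrict methods that solve the coupled flow problem and derive inequalities from its dual. Those methods keep the full strength of the model, but by Theorem 2b) they must be able to produce exponentially large coefficients.
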